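\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Cbar}{\overline{\mathcal{C}}}

\title{Closure without Markov's inequality:\\ under independence, e-closed FDR estimates are confidence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

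\begin{document}
\maketitle

\begin{abstract}
The e-closure principle controls the false discovery rate (FDR) by replacing the intersection tests of classical closed testing with e-values. We show that under independence the two principles are equivalent for large discovery sets. Take any monotone collection of intersection e-values that treats all p-values above some $\lambda<1$ alike. For a confidence statement of level $1-\delta$, Markov's inequality asks for e-values above $1/\delta$. We prove that $1+\varepsilon$ suffices, if the resulting bounds on the number of false discoveries are multiplied by $1+\varepsilon$ and increased by a constant $b$. The result holds in finite samples, simultaneously over all discovery sets, levels and error metrics based on that number. The constant does not depend on the number of hypotheses, and for fixed $\delta\le1/3$ its optimal size is $\log b\asymp\varepsilon^{-1}\log(1/\varepsilon)$. Without the cutoff $\lambda$, the sharp factor between the FDR estimate and a confidence bound is $e\log(1/\delta)$. The method extends to monotone FDR procedures that report a single set. Each admits a black-box confidence bound. Each is also contained in a procedure that controls the false discovery proportion with high probability at nearly the same level, up to an additive term that is polylogarithmic for symmetric and for knockoff-type procedures.
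\end{abstract}

\tableofcontents

\section{Introduction}

Multiple testing now has two closure principles. The classical one \citep{mpg,gs} starts from a test of each intersection hypothesis, and it accounts for every confidence bound on the false discovery proportion (FDP) \citep{ghs}. The e-closure principle \citep{xfr,merged} starts from an e-value for each intersection hypothesis, and it accounts for every procedure that controls the FDR, which is the mean of the FDP.

How much more can the second principle certify than the first? A bound on a mean looks much weaker than a bound on a tail. The generic conversion is Markov's inequality, which turns an FDR of $0.05$ into the empty statement that $\FDP\le1$ with $95\%$ confidence. Under arbitrary dependence this loss is real. We show that under independence it disappears, whatever the design of the (monotone) e-values. The reason is that validity is required for \emph{every} set of true nulls. A rare failure under one distribution can be made almost certain under another distribution with nearly the same nulls.

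\paragraph{Problem setup.}
We observe independent p-values $P=(P_1,\dots,P_K)$. Fix $\lambda\in(0,1)$ and put $q\coloneqq1-\lambda$. Unless stated otherwise the p-values are \emph{censored}: values above $\lambda$ are recorded as $1$, so the sample space is $\Xcal\coloneqq([0,\lambda]\cup\{1\})^K$. Censoring preserves the validity of any method, and it leaves unchanged those that do not use the exact size of large p-values.

For $A\subseteq[K]$, let $\Hcal_A$ be the set of product distributions on $\Xcal$ with $\Prob(P_i\le t)\le t$ for all $t\ge0$ and $i\in A$. The other coordinates are unrestricted. We write $A^*$ for the set of true nulls, so that the distribution of $P$ lies in $\Hcal_{A^*}$, and we let
\[
V(R)\coloneqq|R\cap A^*|,\qquad \FDP_A(R)\coloneqq\frac{|R\cap A|}{|R|\vee1}.
\]
Vectors are ordered coordinatewise, and $x_{T\to0}$ is $x$ with the coordinates in $T$ set to zero. A set $B$ is a \emph{lower set} if $y\le x\in B$ implies $y\in B$. All sets and maps are Borel.

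\paragraph{The e-closure principle.}
An \emph{e-collection} is a family of maps $E_A:\Xcal\to[0,\infty)$, $A\subseteq[K]$, such that $\E[E_A]\le1$ throughout $\Hcal_A$. It yields two summaries of each discovery set $R$ (with $0/0=0$):
\begin{equation}\label{eq:summaries}
\Vhat(R)\coloneqq\max_{A\subseteq[K]}\frac{|R\cap A|}{E_A},
\qquad
t_c(R)\coloneqq\max\big(\{|R\cap A|:E_A<c\}\cup\{0\}\big).
\end{equation}
Note that $t_c(R)\le c\,\Vhat(R)$. The ratio $\Vhat(R)/|R|$ is the FDR estimate of \citet{xfr}. Their candidate sets at level $\alpha$ are $\Cbar_\alpha\coloneqq\{R:\Vhat(R)\le\alpha|R|\}$, and any selection from $\Cbar_\alpha$ has FDR at most $\alpha$. The second summary is the confidence bound of \citet{vw}: by Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
V(R)\le t_{1/\delta}(R)\le\Vhat(R)/\delta\qquad\text{for all }R.
\end{equation}

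We call an e-collection \emph{monotone} if each $E_A$ is nonincreasing in the p-values. Examples are means and products of calibrated p-values, including the e-collection of the closed Benjamini--Yekutieli procedure. More generally, suppose that a family $\mathcal C$ of discovery sets controls the FDR simultaneously over its members, and that it loses no member when p-values decrease. Then $E_A=\max_{R\in\mathcal C}\FDP_A(R)/\alpha$ is a monotone e-collection with $\mathcal C\subseteq\Cbar_\alpha$.

\paragraph{Contributions.}
\begin{itemize}
\item For every monotone e-collection, the threshold $1/\delta$ in \eqref{eq:markov} can be replaced by $1+\varepsilon$, at the cost of a factor $1+\varepsilon$ and an additive constant free of $K$ (Theorem~\ref{thm:main}). No symmetry, signal strength or model for the non-nulls is assumed. One classical closed testing procedure therefore reproduces the e-closed candidate sets at all levels (Corollary~\ref{cor:closure}). We also find the optimal size of the constant (Proposition~\ref{prop:lower}).
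\item Without censoring, the factor $1/\delta$ in front of $\Vhat(R)$ becomes $e\lceil\log(1/\delta)\rceil$, which is sharp up to the rounding (Theorem~\ref{thm:moment} and Example~\ref{ex:top}).
\item For monotone FDR procedures that report one set, we give a confidence bound that only requires rerunning the procedure (Theorem~\ref{thm:certificate}). We also construct a superset of the discoveries whose FDP is controlled with high probability (Theorem~\ref{thm:dominate}). Both results are uniform over all distributions and cover sparse discovery sets.
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:uncensored} treats uncensored data. Section~\ref{sec:single} turns to procedures that report a single set. Section~\ref{sec:sharp} gives lower bounds and counterexamples. We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

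\section{From e-collections to confidence bounds}\label{sec:main}

For $\varepsilon,\delta\in(0,1/2]$, define
\begin{equation}\label{eq:b}
b\coloneqq(\varepsilon\delta)^{-C_0/(q^2\varepsilon)},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
For every $K$ and every monotone e-collection, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V(R)\le(1+\varepsilon)\,t_{1+\varepsilon}(R)+b\qquad\text{for all }R\subseteq[K].
\end{equation}
\end{theorem}

The proof perturbs the data. For $s\in[0,1]$, form $P^s$ by \emph{redrawing}: independently with probability $s$, each coordinate equal to $1$ is replaced by a fresh censored uniform variable. Then $P^s\le P$. If $P_i$ is null with distribution function $F_i$ and $q_i\coloneqq\Prob(P_i=1)\ge q$, the distribution function of $P_i^s$ satisfies
\begin{equation}\label{eq:cdf}
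F_i^s(t)=F_i(t)+sq_it\le(1+s)t,\qquad 0\le t\le\lambda.
\end{equation}
We first show that redrawing, together with a few zeros, makes a rare failure almost certain. We then show that the perturbed data still satisfy most of the null hypotheses.

\subsection{Amplifying a rare event}

Let $\mu_p$ be the product Bernoulli$(p)$ measure on $\{0,1\}^n$, with $0<p\le1/2$. For a real function $h$, let $\hat h(U)$ be its coefficients in the orthonormal Fourier basis, and let $h_{S\to x}$ be $h$ with the coordinates in $S$ fixed to $x$. The generalized influences of $h$ are
\[
I_S(h)\coloneqq\E\Big(\sum_{x\in\{0,1\}^S}(-1)^{|S|-|x|}h_{S\to x}\Big)^2
=(p(1-p))^{-|S|}\sum_{U\supseteq S}\hat h(U)^2 .
\]
The operator $\mathrm T_\rho$ multiplies $\hat h(U)$ by $\rho^{|U|}$. We use the global hypercontractive inequality of \citet[Theorem~1.3 of the arXiv version]{kllm}:
\begin{equation}\label{eq:kllm}
\|\mathrm T_{1/5}h\|_4^4\le\|h\|_2^2\,\max_{S\subseteq[n]}I_S(h).
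\end{equation}
The next lemma is a form of their sharpening of Bourgain's threshold theorem. We derive it from \eqref{eq:kllm} because we need constants that do not depend on $\mu_p(f)$.

\begin{lemma}\label{lem:booster}
Let $f:\{0,1\}^n\to\{0,1\}$ be nondecreasing and nonconstant, and let $L\ge1$. Suppose that $p\,\frac{d}{dp}\mu_p(f)\le L\Var(f)$. Then some $S$ with $|S|\le3L$ has $\mu_p(f_{S\to1})\ge\mu_p(f)+e^{-34L}$.
\end{lemma}

\begin{proof}
Put $d=\lceil2L\rceil\le3L$ and $\tau=\max_{1\le|S|\le d}I_S(f)$. The function $f_i=f_{i\to1}-f_{i\to0}$ takes values in $\{0,1\}$. Let $I_i$ be its mean and $g_i$ its part of degree at most $d-1$. By Russo's formula,
\[
\sum_U|U|\hat f(U)^2=p(1-p)\sum_iI_i\le L\Var(f).
\]
So the degrees $1,\dots,d$ carry at least half of the variance, and $\Var(f)/2\le p(1-p)\sum_i\|g_i\|_2^2$.

Every generalized influence of $g_i$ is at most $\tau$. Applying \eqref{eq:kllm} to $\mathrm T_5g_i$ gives $\|g_i\|_4^4\le5^{4d}\tau\|g_i\|_2^2\le5^{4d}\tau I_i$. By H\"older's inequality,
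\[
\|g_i\|_2^2=\E[g_if_i]\le\|g_i\|_4I_i^{3/4}\le5^d\tau^{1/4}I_i.
\]
Summing over $i$ yields $\tau\ge(2L\,5^d)^{-4}\ge10^{-4d}$. Let $S$ attain $\tau$. Monotonicity gives $I_S(f)\le4^d\mu_p(f_{S\to1}-f_{S\to0})$ and $\mu_p(f_{S\to1}-f)\ge2^{-d}\mu_p(f_{S\to1}-f_{S\to0})$. The gain is therefore at least $(8\cdot10^4)^{-d}\ge e^{-34L}$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amplify}
Fix the non-null coordinates at arbitrary values, and redraw only the nulls. Let $0\le s<s'\le1$ and $0<\eta\le1/3$. If $B$ is a lower set with $\Prob(P^s\in B)\ge\eta$, then there is a nonrandom $T\subseteq A^*$ such that
\[
|T|\le\eta^{-300/(q(s'-s))}\qquad\text{and}\qquad\Prob\big(P^{s'}_{T\to0}\in B\big)\ge1-\eta .
\]
\end{lemma}

\begin{proof}
Put $\sigma=q(s'-s)/2$, $L=4\log(1/\eta)/\sigma$, $\theta=e^{-34L}/L$ and $b_0=2\log(1/\eta)/\theta+3L$. Then $b_0\le e^{37L}$, which is at most the stated bound on $|T|$.

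\emph{The cube.} Let $f$ be a nondecreasing Boolean function with $\mu_p(f)\ge\eta$, where $pe^{\sigma/2}\le1/2$. Write $m(u,J)=\mu_{pe^u}(f_{J\to1})$. We claim that $m(\sigma/2,J)\ge1-\eta$ for some $J$ with $|J|\le b_0$.

Otherwise $m(u,J)\in[\eta,1-\eta)$ whenever $u\in[0,\sigma/2]$ and $|J|\le b_0$. Over this range, maximize
\[
\Psi(u,J)=\log\frac{m(u,J)}{1-m(u,J)}-Lu-\theta|J|.
\]
Comparison with $\Psi(0,\emptyset)$ shows that a maximizer has $Lu+\theta|J|<2\log(1/\eta)$. Hence $u<\sigma/2$ and $|J|+3L\le b_0$. The derivative in $u$ is nonpositive there, which is the hypothesis of Lemma~\ref{lem:booster} for $f_{J\to1}$ at $pe^u$. Adding the resulting set $S$ to $J$ increases $\Psi$ by at least $4e^{-34L}-3L\theta>0$. This contradiction proves the claim.

\emph{Exponential variables.} Let $Z=(Z_i)_{i\in A^*}$ be independent standard exponentials, let $Z'=Z/(1+\sigma)$, and let $B'$ be a lower set with $\Prob(Z\in B')\ge\eta$. For $h>0$ put $[z]_h=h\min(\lfloor z/h\rfloor,\lceil h^{-2}\rceil)$. Then $[Z_i]_h/h$ is distributed as the number of leading zeros among $\lceil h^{-2}\rceil$ independent Bernoulli bits with parameter $p=1-e^{-h}$. The same holds for $Z_i'$ with $p'=1-e^{-(1+\sigma)h}$, and $pe^{\sigma/2}\le p'\le1/2$ for small $h$.

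The event $[Z]_h\in B'$ is increasing in the bits and has probability at least $\eta$. Apply the claim, and let $T$ consist of the coordinates that have a bit in $J$. Then $|T|\le b_0$ and $\Prob(([Z']_h)_{T\to0}\in B')\ge1-\eta$. Let $h\to0$ along a sequence on which $T$ is constant. The boundary of the lower set $\{z:z_{T\to0}\in B'\}$ has Lebesgue measure zero, so $\Prob(Z'_{T\to0}\in B')\ge1-\eta$.

\emph{The p-values.} Represent $P_i^s$ as $Q_i(Z_i)$, where $Q_i(z)=\inf\{t\ge0:F_i^s(t)\ge1-e^{-z}\}$, and let $B'$ be the preimage of $B$. By \eqref{eq:cdf}, for $t\le\lambda$,
\[
\Prob(Q_i(Z_i')\le t)=1-(1-F_i^s(t))^{1+\sigma}\le(1+\sigma)F_i^s(t)\le F_i^s(t)+2\sigma t\le F_i^{s'}(t).
\]
Thus $P_i^{s'}$ is stochastically smaller than $Q_i(Z_i')$, and the lemma follows.
\end{proof}

\subsection{Relabelling the nulls}

When $K$ is large, the distribution of $P^s$ can be nearly singular with respect to that of $P$, so a change of measure would lose everything. We keep the distribution and change the set of nulls instead.

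\begin{lemma}[Relabelling]\label{lem:relabel}
Let $0\le s<q$. Let $Y\in\Xcal$ have independent coordinates, with $\Prob(Y_i\le t)\le(1+s)t$ for $i\in A$ and $0\le t\le\lambda$. Given $Y$, put each $i\in A$ into a set $N$ independently, with probability $a\coloneqq1-s/q$ if $Y_i\le\lambda$ and with probability one otherwise. Then the conditional distribution of $Y$ given $N$ lies in $\Hcal_N$.
\end{lemma}

\begin{proof}
The pairs $(Y_i,\ind\{i\in N\})$ are independent, so the coordinates remain independent given $N$. For $t\le\lambda$,
\[
\Prob(Y_i\le t\mid i\in N)\le\frac{a(1+s)t}{1-(1-a)(1+s)\lambda}\le t,
\]
because $(1+s)(a+(1-a)\lambda)=(1+s)(1-s)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the non-null p-values. Put $\eta=\varepsilon\delta/4$ and $s=q\varepsilon/4$, and let $B$ be the set of inputs at which \eqref{eq:main} fails. Decreasing the p-values can only decrease $t_{1+\varepsilon}(R)$, so $B$ is a lower set. Suppose that $\Prob(P\in B)\ge\delta$.

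Lemma~\ref{lem:amplify} gives a set $T$ such that $Y=P^s_{T\to0}$ lies in $B$ with probability at least $1-\eta$. Since $\eta\ge(\varepsilon\delta)^2$, a large $C_0$ ensures that $|T|+4/(\varepsilon\eta)\le b$. By \eqref{eq:cdf}, Lemma~\ref{lem:relabel} applies to $Y$ with $A=A^*\setminus T$ and $a=1-\varepsilon/4$. It produces a random set $N$ with $\E[E_N(Y)]\le1$.

On $\{Y\in B\}$, choose a set $R$ violating \eqref{eq:main} at the input $Y$, and let $v=|R\cap A|$. Then
\[
v\ge\frac4{\varepsilon\eta},\qquad t_{1+\varepsilon}(R)\le\frac v{1+\varepsilon}\le(1-\varepsilon/2)v.
\]
Given $Y$, the count $|R\cap N|$ has mean at least $(1-\varepsilon/4)v$ and variance at most $\varepsilon v/4$. By Chebyshev's inequality, it exceeds $t_{1+\varepsilon}(R)$ with probability at least $1-4/(\varepsilon v)\ge1-\eta$. When it does, \eqref{eq:summaries} forces $E_N(Y)\ge1+\varepsilon$. Hence
\[
1\ge\E[E_N(Y)]\ge(1+\varepsilon)(1-\eta)^2\ge(1+\varepsilon)(1-\varepsilon/4)>1,
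\]
a contradiction.
\end{proof}

\subsection{Equivalence of the two closure principles}

Given level-$\delta$ tests $\phi_A$ of the hypotheses $\Hcal_A$, classical closed testing gives the simultaneous confidence bound $d(R)\coloneqq\max\{|R\cap A|:\phi_A=0\}$ for $V(R)$.

\begin{corollary}\label{cor:closure}
Fix a monotone e-collection.
\begin{enumerate}
\item[(a)] There are level-$\delta$ tests $\phi_A$ such that, for every input, every $\alpha$ and every $R\in\Cbar_\alpha$,
\[
d(R)\le(1+\varepsilon)^2\alpha|R|+b.
\]
\item[(b)] With probability at least $1-\delta$, the following holds for all $R$, all $\alpha$ and all nondecreasing losses $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. If $\varphi(|R\cap A|)\le\alpha E_A$ for every $A$, then
\[
\varphi\big(((1-\varepsilon)V(R)-b)_+\big)\le(1+\varepsilon)\alpha .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $\phi_A=1$ when some $R$ has $|R\cap A|>(1+\varepsilon)t_{1+\varepsilon}(R)+b$. Theorem~\ref{thm:main} shows that $\phi_A$ has level $\delta$, and the bound follows from $t_c\le c\Vhat$. For (b), the hypothesis gives $\varphi(t_{1+\varepsilon}(R))\le(1+\varepsilon)\alpha$, and \eqref{eq:main} gives $(1-\varepsilon)V(R)-b\le t_{1+\varepsilon}(R)$.
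\end{proof}

In (b) the loss may depend on $R$ and on the data. So the post hoc choice of error metric in \citet{xfr}, which is valid in expectation, is also approximately valid for the realized loss.

To read (a) asymptotically, take $\delta=1/\log k$ and let $\varepsilon$ be a large multiple of $\log\log k/\log k$, so that $b\le\sqrt k$. For fixed $\alpha$ and $\lambda$, every candidate set of size at least $k$ then has the classical FDP bound
\begin{equation}\label{eq:rate}
\alpha\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)
\end{equation}
with confidence tending to one, however large $K$ is. Conversely, reporting any set with $d(R)\le\gamma|R|$ gives FDR at most $\gamma+\delta$. Each principle thus reproduces the large discovery sets of the other at a vanishing cost in level.

\section{Uncensored data}\label{sec:uncensored}

Without censoring, the factor in front of $\Vhat(R)$ no longer tends to one, but it is still exponentially smaller than $1/\delta$. This holds for data $X_1,\dots,X_K$ of any kind. Call a family of e-values \emph{local} if $E_A$ is a function of $(X_i)_{i\in A}$ and $\E[E_A]\le1$ for $A\subseteq A^*$. The mean and product e-collections of \citet{xfr} are local. Write $(v)_m=v(v-1)\cdots(v-m+1)$.

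\begin{theorem}\label{thm:moment}
Suppose that $(X_i)_{i\in A^*}$ are independent and that the e-values are local. For every integer $m\ge1$,
\[
\E\Big[\max_{R\ne\emptyset}\frac{(V(R))_m}{\Vhat(R)^m}\Big]\le m^m .
\]
Consequently, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:exp}
V(R)\le em\,\Vhat(R)+m-1\qquad\text{for all }R.
\end{equation}
Both statements also hold for monotone e-collections of independent uncensored p-values.
\end{theorem}

\begin{proof}
Assign each null independently and uniformly to one of $m$ classes $A_1,\dots,A_m$. For every nonempty $R$,
\[
\prod_{j=1}^m\frac{|R\cap A_j|}{\Vhat(R)}\le\prod_{j=1}^mE_{A_j}.
\]
Average over the assignment, with the data fixed. By counting ordered $m$-tuples of distinct elements of $R\cap A^*$, the left side becomes $(V(R))_m/(m\Vhat(R))^m$. The right side does not involve $R$. For each assignment it is a product of independent e-values, so its expectation is at most one. This proves the moment bound. Markov's inequality and $(v)_m\ge(v-m+1)_+^m$ give \eqref{eq:exp}.

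For a monotone e-collection, replace $E_A(P)$ by $E_A(P_{A^c\to0})$. These e-values are local and no smaller, so $\Vhat$ does not increase.
\end{proof}

For local e-values, the non-nulls may depend on the nulls in any way.

\section{Procedures that report a single set}\label{sec:single}

An \emph{FDR procedure} at level $\alpha\in(0,1)$ is a map $\Rcal:\Xcal\to2^{[K]}$ with $\E[\FDP_A(\Rcal(P))]\le\alpha$ throughout $\Hcal_A$, for every $A$. It is \emph{monotone} if $x\le y$ implies $\Rcal(x)\supseteq\Rcal(y)$. Examples are the procedure of \citet{bh} and the adaptive procedure of \citet{sts}. Another is the knockoff+ filter \citep{bc}, viewed as a function of the signs of its statistics.

The canonical e-collection $\FDP_A(\Rcal)/\alpha$ of a monotone procedure need not be monotone, since new discoveries can dilute old errors. Indeed, the reported set can be large and entirely false with probability of order $\alpha$ (Example~\ref{ex:dilute}). The two results below show that dilution is the only obstacle.

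We will use the following consequence of Lemma~\ref{lem:relabel}. Under its assumptions, $\E[\FDP_N(\Rcal(Y))\mid Y]\ge a\,\FDP_A(\Rcal(Y))$, and therefore
\begin{equation}\label{eq:robust}
\E[\FDP_A(\Rcal(Y))]\le\frac{\alpha}{1-s/q}.
\end{equation}

\subsection{A black-box confidence bound}

\begin{theorem}\label{thm:certificate}
Let $\Rcal$ be a monotone FDR procedure at level $\alpha$. With $b$ as in \eqref{eq:b} and $s=q\varepsilon/4$, define $r^+\coloneqq\max_{|T|\le b}|\Rcal(P^s_{T\to0})|$. With probability at least $1-\delta$,
\[
V(\Rcal(P))\le(1+\varepsilon)\,\alpha\,r^++b .
\]
\end{theorem}

Thus, outside an event of small probability, a large discovery set can have FDP noticeably above $\alpha$ only if a small perturbation of the data noticeably increases the number of discoveries.

\begin{proof}
Condition on the non-nulls and redraw only the nulls, which can only reduce $r^+$. Put $\eta=\varepsilon\delta/4$, and let $v$ be the largest integer with $\Prob(V(\Rcal(P))\ge v)\ge\eta$. Then $V(\Rcal(P))\le v$ with probability at least $1-\eta$, so we may assume $v>b$. Set $r=(v-b)/((1+\varepsilon)\alpha)$.

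The set $\{x:V(\Rcal(x))\ge v\}$ is a lower set. By Lemma~\ref{lem:amplify}, there is $T_1$ with $|T_1|\le b/2$ such that $Y=P^{s/2}_{T_1\to0}$ has $V(\Rcal(Y))\ge v$ with probability at least $1-\eta$. If $\Prob(|\Rcal(Y)|\ge r)<\eta$, then
\[
\E[\FDP_{A^*\setminus T_1}(\Rcal(Y))]\ge(1-2\eta)(1+\varepsilon)\alpha>\frac{\alpha}{1-\varepsilon/8},
\]
contrary to \eqref{eq:robust}. So $P^{s/2}$ lies in the lower set $\{x:|\Rcal(x_{T_1\to0})|\ge r\}$ with probability at least $\eta$. Apply Lemma~\ref{lem:amplify} again, from $s/2$ to $s$. It adds at most $b/2$ zeros and gives $\Prob(r^+\ge r)\ge1-\eta$. A union bound completes the proof.
\end{proof}

\subsection{A dominating procedure with FDP control}

We next obtain FDP control by \emph{adding} discoveries. Call $\Rcal$ \emph{symmetric} if permuting its input permutes its output in the same way.

\begin{theorem}\label{thm:dominate}
For $\varepsilon\in(0,1/2]$ there is $C=C(\varepsilon,\lambda)$ with the following property. Let $\Rcal$ be a monotone FDR procedure at level $\alpha$, let $\ell=\log(2K)$, and suppose that $k\ge1$ satisfies one of these conditions:
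\begin{enumerate}
\item[(i)] $k\ge(2K/k)^C\ell^3$;
\item[(ii)] $\Rcal$ treats all p-values in $[0,h]$ alike, for some $h\in(0,\lambda]$, and $k\ge(2/h)^C\ell^3$;
\item[(iii)] $\Rcal$ is symmetric and $k\ge C\ell^3$.
\end{enumerate}
Then there is a randomized procedure whose output $R'$ always contains $\Rcal(P)$ and satisfies, for every distribution of independent p-values,
\[
\Prob\big(V(R')\le(\alpha+\varepsilon)|R'|+k\big)\ge1-\varepsilon .
\]
\end{theorem}

Case (i) puts no further restriction on $\Rcal$. For large $K$ it allows $k=K^{1-c}$ with $c=c(\varepsilon,\lambda)>0$. Case (ii) with $h=\lambda=1/2$ covers all monotone procedures based on signs, with $k=O(\log^3K)$.

\begin{proof}
We may assume $k\le K$ and $\alpha+\varepsilon\le1$, since otherwise $R'=\Rcal(P)$ works. Put $\eta=q\varepsilon^2/100$. In cases (i) and (iii), put $h=\lambda k/K$.

\emph{Step 1: the construction.} Let $z_j=\lambda(1+\eta)^{-j}$, and let $n$ be the first index with $z_n\le\eta h$, so that $z_n\ge\eta h/2$. Round each interval $(z_j,z_{j-1}]$, $1\le j\le n$, down to $z_j$. Round $[0,z_n]$ down to $0$, and leave $1$ unchanged. Let $Y^s\le P$ be the rounded version of $P^s$, and let $\xi$ be an independent uniform variable on $[\eta,2\eta]$. Define
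\[
W(y)=|\Rcal(y)|+k,\qquad
u_i=\frac{\E[\ind\{i\in\Rcal(Y^\xi)\}/W(Y^\xi)\mid P]}{\E[1/W(Y^\xi)\mid P]}.
\]
These expectations involve only the auxiliary randomness. Given $P$, include each $i$ in $R'$ independently with probability $u_i$. By monotonicity $u_i=1$ on $\Rcal(P)$, so $R'\supseteq\Rcal(P)$.

Let $f(y)=V(\Rcal(y))/W(y)$ and $|u|=\sum_iu_i$. Since $|u|+k=1/\E[1/W(Y^\xi)\mid P]$,
\[
g\coloneqq\E[f(Y^\xi)\mid P]=\frac{\sum_{i\in A^*}u_i}{|u|+k}.
\]
We will prove that
\begin{equation}\label{eq:goal}
\E(g-\alpha)_+\le15\eta/q\le\varepsilon^2/4.
\end{equation}
This suffices. It gives $g\le\alpha+\varepsilon/2$ with probability at least $1-\varepsilon/2$. For such $P$, the variable $V(R')-(\alpha+\varepsilon)|R'|$ has conditional mean at most $k-\varepsilon(|u|+k)/2$ and conditional variance at most $|u|$. It exceeds $k$ with probability at most $1/(\varepsilon^2k)$, which is at most $\varepsilon/2$ when $C$ is large.

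The function $\Phi=\log W$ is nonincreasing, and its range has length at most $\ell$. It controls the changes in $f$: for $x\le y$,
\begin{equation}\label{eq:budget}
|f(x)-f(y)|\le\frac{W(x)-W(y)}{W(x)}\le\Phi(x)-\Phi(y).
\end{equation}

\emph{Step 2: conditional means.} Let $s\le3\eta$, and condition on the non-null coordinates of $Y^s$. By \eqref{eq:cdf}, each null satisfies $\Prob(Y_i^s\le t)\le(1+5\eta)t$ for $z_n\le t\le\lambda$. Fix $J\subseteq A^*$ and $z\in[0,\lambda)$, and let $Z=\{i\in A^*:Y_i^s\le z\}$. Given $Z$ and the values on $J\cup Z$, the remaining nulls are independent, nonzero and stochastically larger than before. They therefore satisfy the same bound for all $t\in[0,\lambda]$. By \eqref{eq:robust},
\begin{equation}\label{eq:pin}
\E[f(Y^s)\mid Z,Y^s_{J\cup Z}]\le\alpha+10\eta/q+|J\cup Z|/k.
\end{equation}
In case (i), take $z=0$. Then $\E|Z\setminus J|\le2z_nK\le2\eta k$, and $Z\setminus J$ is independent of $Y^s_J$. Hence
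\begin{equation}\label{eq:junta}
\E[f(Y^s)\mid Y_J^s]\le\alpha+12\eta/q+|J|/k.
\end{equation}
In case (ii), replacing each $0$ by $z_n$ does not change the output of $\Rcal$. Then \eqref{eq:robust} applies without $Z$, and \eqref{eq:junta} again holds.

\emph{Step 3: cases (i) and (ii).} We show that averaging over the redraws leaves $f$ close to a function of few coordinates, to which \eqref{eq:junta} applies. Condition on $\xi=s$ and on the non-null coordinates of $P$ and $Y=Y^s$. Let $\mu_i$ be the distribution of a null $Y_i$, and let $\nu$ be that of a rounded, censored uniform variable. Since $\nu(z_j)=\eta z_j$ and $\nu(0)=z_n$,
\begin{equation}\label{eq:atoms}
\mu_i(y)\le\frac4\eta\,\nu(y)\quad(y\ne1),\qquad \min_y\mu_i(y)\ge\pi\coloneqq\frac{q\eta^3h}2 .
\end{equation}

Let $\nabla_if$ be $f$ minus its average over $Y_i$. Put $\Delta_i=\E[\Phi(Y_{i\to U})-\Phi(Y_{i\to1})]\ge0$, where $U\sim\nu$ is independent. By \eqref{eq:budget} and \eqref{eq:atoms},
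\[
\|\nabla_if\|_1\le2\,\E|f(Y)-f(Y_{i\to1})|\le8\Delta_i/\eta.
\]
Unconditionally, $\frac d{ds}\E\Phi(Y^s)=\sum_{i\in[K]}\Prob(P_i=1)\E\Delta_i$. Integrating over $s\in[\eta,2\eta]$ shows that
\[
I\coloneqq\sum_{i\in A^*}\|\nabla_if\|_1
\]
has mean at most $M\coloneqq8\ell/(q\eta^2)$ over the conditioning variables.

Next, for any function $\psi$ of one null coordinate, the event $\{P_i=1\}$ and \eqref{eq:atoms} give
\[
\E\Var(\psi(Y_i)\mid P_i)\ge qs(1-s)\,\E(\psi(U)-\psi(1))^2\ge\kappa\Var\psi(Y_i),\qquad\kappa\coloneqq q\eta^2/8.
\]
Let $\mathsf Q$ denote conditional expectation given the null p-values, and let $f=\sum_{S\subseteq A^*}f_S$ be the Hoeffding decomposition. The operator $\mathsf Q$ is a tensor product. Hence the functions $\mathsf Qf_S$ are orthogonal, and $\|\mathsf Qf_S\|_2^2\le(1-\kappa)^{|S|}\|f_S\|_2^2$.

On a product of finite spaces with all atoms at least $\pi$, functions of degree at most $d$ satisfy $\|\cdot\|_4\le(\sqrt3\,\pi^{-1/4})^d\|\cdot\|_2$ \citep[Theorem~10.21]{od}. By duality and $|\nabla_if|\le1$,
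\[
\sum_{S\ni i,\ |S|\le d}\|f_S\|_2^2\le(3/\pi)^d\|\nabla_if\|_{4/3}^2\le(3/\pi)^d\|\nabla_if\|_1^{3/2}.
\]
Let $J=\{i\in A^*:\|\nabla_if\|_1>\tau\}$, so that $|J|\le I/\tau$. Summing over $S\not\subseteq J$, we obtain
\[
\big\|\mathsf Q(f-\E[f\mid Y_J])\big\|_2^2\le(1-\kappa)^d+(3/\pi)^d\sqrt\tau\,I .
\]
Choose $d=d(\varepsilon,\lambda)$ with $(1-\kappa)^d\le\eta^2$, and set $\sqrt\tau=\eta^2(\pi/3)^d/M$. The right side then has mean at most $2\eta^2$. Together with \eqref{eq:junta} and Jensen's inequality, this gives
\[
\E(g-\alpha)_+\le12\eta/q+M/(\tau k)+2\eta.
\]
So \eqref{eq:goal} holds once $k\ge M^3(3/\pi)^{2d}\eta^{-5}$. Conditions (i) and (ii) each ensure this for large $C$.

\emph{Step 4: case (iii).} We may assume $n_0\coloneqq|A^*|>k$, as otherwise $V(R')\le k$. Let $z$ be the largest grid point not exceeding $\eta\lambda k/n_0$, so that $z\ge\eta\lambda k/(2n_0)$. Put $\sigma=\eta^2/\ell$ and fix $s\in[\eta,2\eta]$.

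Couple the redraws so that $Y^{s+\sigma}\le Y^s$. Let $Z=\{i\in A^*:Y_i^{s+\sigma}\le z\}$, which has $\E|Z|\le2\eta k$. Let $\mathcal G$ record $Z$ and the values of both vectors on $Z\cup(A^*)^c$. Given $\mathcal G$, draw a copy $Y'$ of $Y^{s+\sigma}$ independently of $Y^s$. As in \eqref{eq:pin},
\begin{equation}\label{eq:copy}
\E[f(Y')\mid\mathcal G,Y^s]\le\alpha+10\eta/q+|Z|/k.
\end{equation}

Let $H(t)$ and $H'(t)$ count the null coordinates of $Y^s$ and $Y'$ that are at most $t$. By construction, $H(t)\le H'(t)$ for $t\le z$. For $z_j>z$ with $j\ge1$, the difference $H'(z_j)-H(z_j)$ has mean at least $\sigma qn_0z_{j-1}$. Each count has variance at most $2n_0z_{j-1}$, so the difference has variance at most $8n_0z_{j-1}$. Let $F$ be the event that $H(t)>H'(t)$ for some $t$. Chebyshev's inequality and a geometric sum give
\[
\Prob(F)\le\frac8{\sigma^2q^2\eta n_0z}\le\frac{16}{\sigma^2q^2\eta^2\lambda k}\le\frac\eta{1+\ell},
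\]
where the last step uses $k\ge C\ell^3$.

Outside $F$, some permutation of the null coordinates of $Y'$ gives a vector below $Y^s$. By symmetry, this permutation changes neither $f$ nor $\Phi$. So \eqref{eq:budget} yields
\[
f(Y^s)\le f(Y')+D,\qquad D\coloneqq\Phi(Y')-\Phi(Y^s)+(1+\ell)\ind_F\ge0 .
\]
By \eqref{eq:copy}, $\E(f(Y^s)-\alpha)_+\le10\eta/q+2\eta+\E D$. The average of $\E\Phi(Y^{s+\sigma})-\E\Phi(Y^s)$ over $s\in[\eta,2\eta]$ is at most $\sigma\ell/\eta=\eta$. The average of $\E D$ is therefore at most $2\eta$, and Jensen's inequality gives \eqref{eq:goal}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The constant \eqref{eq:b} grows quickly as $\varepsilon\to0$, and it has to. Our construction adapts the dual of the tribes function of \citet{bl}.

\begin{proposition}\label{prop:lower}
Let $\lambda\in[1/2,1)$ and $\delta\le1/3$. There is an absolute $c>0$ such that, for all small $\varepsilon$, any constant $b$ for which Theorem~\ref{thm:main} holds satisfies $b\ge\varepsilon^{-c/\varepsilon}$.
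\end{proposition}

\begin{proof}
Let $w$ be a large multiple of $8$, and put $a_0=(\log_2w)/8$ and $\rho=a_0/w$. Define $\pi_a=\Prob(a+\Bin(w-a,1/2)\le w/4)$. Split $K=mw$ hypotheses into $m=\lfloor1/\pi_0\rfloor$ blocks of size $w$. Let $B$ be the event that every block contains more than $w/4$ p-values in $[0,1/2]$. Set
\[
E_A=\frac{|A|}{(1-\rho)K}\,\ind_B .
\]
These maps are monotone, and $E_A\le1$ if $|A|\le(1-\rho)K$. Suppose that $|A|$ is larger. Then at least half of the blocks contain at most $2a_0\le w/8$ indices outside $A$. For $a\le w/8$,
\[
\pi_a\ge\Prob(\Bin(w,\tfrac12)=\tfrac w4)\,2^a\prod_{i=0}^{a-1}\frac{w/4-i}{w-i}\ge\frac23\,4^{-a}\pi_0 .
\]
Here we used that successive binomial probabilities below $w/4$ decrease by a factor of at least $3$. Since $4^{-2a_0}=w^{-1/2}$ and $m\pi_0\ge1/2$, every distribution in $\Hcal_A$ has $\Prob(B)\le\exp(-1/(6\sqrt w))\le1-\rho$ for large $w$. So $(E_A)$ is an e-collection.

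If all p-values are censored uniforms, then $\Prob(B)=(1-\pi_0)^m>1/3$ for large $w$. On $B$ we have $V([K])=K$ and $\Vhat([K])=(1-\rho)K$. Theorem~\ref{thm:main} therefore forces $K\le(1+\varepsilon)^2(1-\rho)K+b$.

Take the largest multiple $w$ of $8$ with $\rho\ge3\varepsilon$, so that $w\asymp\varepsilon^{-1}\log(1/\varepsilon)$. Then $b\ge\varepsilon K$. Hoeffding's inequality gives $\pi_0\le e^{-w/8}$, so $K\ge e^{w/8}$.
\end{proof}

Thus \eqref{eq:b} is optimal for $\varepsilon\le\delta\le1/3$, up to the constant in the exponent. The construction has $\rho\asymp\log\log K/\log K$, which is the relative error in \eqref{eq:rate}.

\begin{example}[Censoring is needed, and Theorem~\ref{thm:moment} is sharp]\label{ex:top}
For uncensored p-values and $x>0$, let
\[
E_A=\frac{ex|A|}{K}\,\ind\{P_i\le e^{-x/K}\text{ for all }i\in A\}.
\]
This e-collection is local and monotone. It is valid because $eye^{-y}\le1$ for all $y\ge0$. If all p-values are uniform, then $V([K])=K=ex\,\Vhat([K])$ with probability $e^{-x}$. Letting $x\uparrow m$ shows that the factor $em$ in \eqref{eq:exp} cannot be lowered, even with an arbitrary additive constant.
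\end{example}

\begin{example}[Independence is needed]
Let $\beta\le\lambda$, and set $E_A=\beta^{-1}\ind\{\max_{i\in A}P_i\le\beta\}$ for nonempty $A$. These e-values are monotone and valid under any dependence. Suppose that all $P_i$ equal the same censored uniform variable. With probability $\beta$, we have $V([K])=K$ and $t_c([K])=0$ for every $c\le1/\beta$. So the threshold in \eqref{eq:markov} cannot be lowered under arbitrary dependence.
\end{example}

\begin{example}[A single reported set may need enlargement]\label{ex:dilute}
Let $\lambda=1/2$, $K=n+n^2$ and $G=\{i\le n:P_i\le1/2\}$. Report nothing unless $|G|\ge n/2$ and the last $n^2$ p-values are zero. In that case, report $G$ if $|G|<n/2+\gamma\sqrt n$, and otherwise report $G$ together with the last $n^2$ indices. This procedure is monotone.

If one of the last $n^2$ hypotheses is null, the FDR is zero. Otherwise let $\mu=\E V(G)\le n/2$. A sum of independent Bernoulli variables with total variance $v$ has atoms of size $O((1+v)^{-1/2})$. Conditioning in turn on each null being in $G$, the FDR is at most
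\[
\frac1n+\frac{2\mu}n\cdot O\Big(\frac{\gamma\sqrt n+1}{\sqrt{1+\mu}}\Big)=O(\gamma+n^{-1/2}).
\]
This is at most $\alpha$ when $\gamma$ is a small multiple of $\alpha$ and $n$ is large. Now let the first $n$ p-values be censored uniforms and the rest zero. With probability of order $\alpha$, the procedure makes at least $n/2$ discoveries, all false.
\end{example}

\section{Related work}\label{sec:related}

\paragraph{Closure and e-values.}
The principle of \citet{xfr} is developed further in \citet{merged}. It has since been used to improve the Benjamini--Hochberg procedure \citep{goeman26,ramdas26} and to obtain complete classes for arbitrarily dependent e-values \citep{sw}. The closest work to our question is \citet{vovk26}, who compares $\Vhat(R)/|R|$ with the confidence bounds of \citet{vw}. He finds in experiments that the FDR estimate reflects only weak evidence, and he obtains exponential FDP bounds from a different summary of the e-collection. Those bounds do not use independence. Theorems~\ref{thm:main} and~\ref{thm:moment} show that, with independence, weak evidence already yields bounds of high confidence. An earlier link between simultaneous FDR control and tail probabilities is due to \citet{fr}: FDR control over all subsets of a reported set amounts to familywise error control. The dependence model of Theorem~\ref{thm:moment} is studied by \citet{su}.

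\paragraph{FDP bounds for FDR procedures.}
Concentration of the FDP, or a confidence envelope for it, is known for many particular procedures and rejection paths \citep{gw,gmks,kr,mbr}. These results use the form of the procedure, and where they apply their error terms are much smaller than ours. To our knowledge, the only earlier conversion that needs no such form is Markov's inequality \citep{lr}. In the other direction, \citet{hr} and \citet{nw} show that optimal rules in a known two-group model can have a widely fluctuating FDP. Those rules need only control the FDR under one distribution, whereas our arguments use validity under all configurations of nulls.

\paragraph{Sharp thresholds.}
The fact that a monotone event either has a sharp threshold or can be boosted by a few coordinates goes back to Friedgut and Bourgain \citep{friedgut99}. The quantitative form behind Lemmas~\ref{lem:booster} and~\ref{lem:amplify} is due to \citet{kllm}, and redrawing is a version of sprinkling from random graph theory. Step~3 of Theorem~\ref{thm:dominate} combines the junta argument of \citet{friedgut98} with smoothing by noise, in the spirit of \citet{bks}. The relabelling lemma and the enlargement by weighted averaging are what connect these tools to multiple testing.

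\section{Conclusion}\label{sec:conclusion}

For independent censored p-values, the FDR estimate of any monotone e-collection is nearly a simultaneous confidence bound. Monotone e-closure and classical closed testing therefore certify the same large discovery sets at asymptotically the same levels. The two principles can still differ for small sets, under dependence, and through p-values very close to one.

Theorem~\ref{thm:main} is a structural statement: its constant is too large for routine use, and Proposition~\ref{prop:lower} shows that this cannot be avoided in such generality. Theorem~\ref{thm:moment} has small explicit constants. We have not determined the optimal dependence of $b$ on very small $\delta$. We also do not know whether Theorem~\ref{thm:dominate} holds with polylogarithmic $k$ for every monotone procedure. Outside cases (ii) and (iii), our proof gives only $k=K^{1-c}$.

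\end{document}
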